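\documentclass[conference,letterpaper,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{exam}{Example}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bL}{\mathbf L}
\newcommand{\bU}{\mathbf U}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bd}{\mathbf d}
\newcommand{\bc}{\mathbf c}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\coker}{coker}

\begin{document}

\title{The Subpacketization of Linear Coded Caching Near the Maddah-Ali--Niesen Rate for Small Caches and Large Libraries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a caching network with $K$ users and $N$ files of $F$ packets each, in which every user stores a fraction $t/K$ of the library. We prove lower bounds on $F$ for all linear schemes, over any field, allowing coding across files in the caches and arbitrary linear delivery. Specifically, if the positive integer $t$ is fixed and $K,N/K\to\infty$, then a rate within a factor $1+o(1)$ of the Maddah-Ali--Niesen rate $R^*$ requires $F\geq(1-o(1))\binom Kt$. This is tight, including the leading constant. More generally, there is an absolute constant $C$ such that, for integers $1\leq n\leq t$ and $\eps=(4t)^{-Cn}$, every linear scheme with $K\geq1/\eps$, $N\geq K/\eps$ and rate at most $(1+\eps)R^*$ has $F\geq\frac12(K/t)^n$.
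\end{abstract}

\section{Introduction}

In a $(K,M,N)$ caching system, a server holding $N$ files broadcasts to $K$ users, each of which can store the equivalent of $M$ files. The caches are filled in a \emph{placement phase}, before the requests are known. In the \emph{delivery phase} every user asks for one file, and the server sends a common message that satisfies all requests. The worst-case length of this message, measured in files, is the rate $R$.

When $t=KM/N$ is an integer, Maddah-Ali and Niesen \cite{MN} achieve
\begin{equation}\label{MN-rate}
R^*=\frac{K-t}{t+1},
\end{equation}
which is the best rate under uncoded placement for $N\geq K$ \cite{Wan,Yu}. Their scheme cuts each file into $F=\binom Kt$ packets. This number, the subpacketization, is a polynomial of degree $t$ even when the caches together hold only $t$ copies of the library.

Smaller values of $F$ have been obtained from user grouping \cite{Finite}, placement delivery arrays (PDAs) \cite{Yan}, hypergraphs \cite{SZG}, Ruzsa--Szemer\'edi graphs \cite{STD} and linear codes \cite{Wang26}. Song, Cai and Shi \cite{SCS} gave schemes with $F=O(K^{n+1})$ for each $0\leq n\leq t$. They observed that all existing constructions pay for a smaller $F$ with a larger rate, and asked for the best rate under polynomial subpacketization. Their model permits coded placement.

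The known converses are much narrower than that model. The bound in \cite{Finite} concerns random uncoded placement with clique cover delivery. The bounds in \cite{Yan,SZG,Cheng25} concern PDAs, in which the placement is uncoded and each packet is decoded from a single transmission. In particular, \cite{Yan} shows that a regular PDA of rate exactly $R^*$ needs $F\geq\binom Kt$. These arguments count packets by the sets of users that store them, and such sets do not exist when the caches hold linear combinations. The distinction matters, since linear schemes obtained from minimum storage regenerating codes improve on known PDAs \cite{Cheng21}. For those codes, Alrabiah and Guruswami \cite{AG} proved an exponential subpacketization bound under exactly optimal repair bandwidth.

In this paper, we bound the subpacketization of \emph{every linear scheme} whose rate is \emph{close to} $R^*$, provided that the caches are small and the library is large. Specifically, there is an absolute constant $C$ such that, for $1\leq n\leq t$, $0<\eta\leq\frac12$ and $0<\eps\leq(\eta/2t)^{Cn}$, the conditions
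\begin{equation}\label{hyp}
K\geq1/\eps,\qquad N\geq K/\eps,\qquad R\leq(1+\eps)R^*
\end{equation}
imply
$$F\geq(1-\eta)\frac{K^n}{t(t-1)\cdots(t-n+1)}.$$
The tolerance $\eps$ does not depend on $K$, $N$, $F$ or the field. Hence, for fixed $t$ and large $K$ and $N/K$, a linear scheme cannot save even one percent of the $\binom Kt$ packets without losing a constant factor in rate. For slowly growing $t$, the bound is superpolynomial. The result does not cover a constant memory ratio $M/N$, and it does not give the exact size of the loss.

The proof has two parts. Near-optimality forces a direct sum of many copies of one broadcast message to resemble an uncoded structure. We then show that a small object cannot acquire this resemblance by being repeated, no matter how many copies are taken. The second part is the main new tool. We also use the slopes of families of subspaces, in the spirit of \cite{FW}, the monotonicity of maximizers of supermodular functions \cite{Topkis}, and the principle that an almost invariant subspace is close to an invariant one \cite{BL,KP}. The forms that we need are proved below.

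The paper proceeds as follows. Section II defines linear schemes. Section III develops the properties of configurations of subspaces. Section IV proves the lower bound, and Section V concludes.

\section{Preliminaries}

Write $[n]=\{1,\ldots,n\}$ and $(t)_n=t(t-1)\cdots(t-n+1)$. The users form the set $[K]$, and $J^c=[K]\setminus J$. Files are indexed by $\mathbb Z_N$. All vector spaces are finite dimensional over an arbitrary field $\F$. For subspaces of a common space, we use the metric
$$\dist(V,V')=\dim(V+V')-\dim(V\cap V').$$
Taking images or preimages under a linear map does not increase it.

Each file is a vector in $\F^F$. A scheme is \emph{linear} if each cache, and the message for each demand vector $\bd\in\mathbb Z_N^K$, is a linear function of the $NF$ symbols of the library. The encoding maps for different demands may be unrelated.

We describe such a scheme by subspaces, as in \cite{FT}. Let $L=\bigoplus_{a\in\mathbb Z_N}W_a$ be the space of linear forms on the library, where $W_a$ consists of the forms on file $a$, and put $D=\dim L=NF$. The cache of user $k$ spans a subspace $Z_k\subseteq L$, and the message for $\bd$ spans a subspace $X_\bd\subseteq L$. The memory, rate and decoding constraints are
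\begin{equation}\label{model}
\dim Z_k\leq\frac{tD}{K},\qquad \dim X_\bd\leq RF,\qquad W_{d_k}\subseteq Z_k+X_\bd .
\end{equation}

Throughout, $t$ is a positive integer and $r=t+1$. The symbol $O^*(x)$ denotes a quantity of absolute value at most $(2t)^cx$, where $c$ is an absolute constant.

\section{Configurations of Subspaces}

In this section, we introduce balanced configurations, which replace uncoded placements in our argument. We then bound the dimension of a configuration whose multiples are close to a grid.

A \emph{configuration} is a vector space $E$ with subspaces $E_1,\ldots,E_K$, one for each user. For $V\subseteq E$ and $J\subseteq[K]$, let
$$\deg_JV=\sum_{j\in J}\dim(V\cap E_j),\qquad \deg V=\deg_{[K]}V,\qquad \df V=r\dim V-\deg V.$$
A subquotient $V/V'$ is a configuration with the subspaces $((V\cap E_j)+V')/V'$. In it, $\deg_J(W/V')=\deg_JW-\deg_JV'$ for $V'\subseteq W\subseteq V$. Direct sums are formed user by user, and $E^m$ is the direct sum of $m$ copies of $E$. We use three elementary facts.

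First, degrees are supermodular:
\begin{equation}\label{super}
\deg_JV+\deg_JV'\leq\deg_J(V+V')+\deg_J(V\cap V').
\end{equation}

Second, define the \emph{leak} of a linear map $f:E\to E'$ as $\ell(f)=\sum_j\dim\big((fE_j+E'_j)/E'_j\big)$. Applying the rank-nullity theorem to each $V\cap E_j$ gives
\begin{equation}\label{map}
\deg_JV\leq\deg_J(V\cap\ker f)+\deg_Jf(V)+\ell(f).
\end{equation}
A map induced by $f$ on subquotients has leak at most $\ell(f)$.

Third, let $E=\bigoplus_pE^{(p)}$ be a direct sum of configurations in a fixed order. A subspace is \emph{split} if it is a direct sum of subspaces of the summands. Let $\gr V$ be the split subspace whose $p$th component is the projection of $V\cap\bigoplus_{q\leq p}E^{(q)}$ to $E^{(p)}$. This operation preserves dimensions and inclusions, and fixes split subspaces. Consequently,
\begin{equation}\label{gr}
\deg_J\gr V\geq\deg_JV,\qquad \dist(\gr V,\gr V')\leq\dist(V,V').
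\end{equation}

The \emph{cost} of a linear map $f:E\to E'$ is
$$\dim\ker f+\dim\coker f+\sum_j\big[\dim(E_j\cap\ker f)+\dist(fE_j,E'_j)\big].$$
Let $\Delta(E,E')$ be the least total cost of a chain of linear maps joining $E$ to $E'$, where each map may point in either direction. Then $\Delta$ satisfies the triangle inequality and is subadditive under direct sums. It bounds both $|\dim E-\dim E'|$ and $|\deg E-\deg E'|$.

\begin{defn}\label{def-bal}
Fix an error level $e>0$. A quantity is \emph{negligible} if it is $O^*(e)$, and $V\approx V'$ means that $\dist(V,V')$ is negligible. A \emph{morphism} is a linear map with negligible leak. A subspace $V$ is \emph{tight} if $\df V$ is negligible. A configuration $E$ is
\begin{itemize}
\item \emph{balanced} if $E$ is tight and $\deg V\leq r\dim V+O^*(e)$ for all $V\subseteq E$;
\item \emph{$J$-free} if $\deg_JE$ is negligible;
\item \emph{$J$-full} if, for all $V\subseteq W\subseteq E$,
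\begin{equation}\label{full}
\deg_{J^c}W+\deg_JV\leq(r-1)\dim W+\dim V+O^*(e).
\end{equation}
\end{itemize}
\end{defn}

We will nest the statements below only a bounded number of times, so the constants hidden in $O^*$ remain absolute.

\begin{exam}
Suppose that $E$ has a basis of packets, each stored by exactly $r$ users, and that $E_j$ is spanned by the packets of user $j$. Then $E$ is balanced, and every span of packets is tight. If no user in $J$ stores anything, then $E$ is $J$-free. If every packet is stored by some user in $J$, then $E$ is $J$-full.
\end{exam}

\begin{lem}\label{lem-bal}
Let $E$ be balanced, and let $f:E\to E'$ be a morphism.
\begin{itemize}
\item[1)] A sum of $O^*(1)$ tight subspaces is tight. If $V,V'$ are tight and $V$ is $J$-free, then $(V+V')/V'$ is $J$-free.
\item[2)] If $V'\subseteq V$ are tight, then $V/V'$ is balanced. So is $E^2$. Both are $J$-full if $E$ is.
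\item[3)] If $E'$ is balanced, then images and preimages of tight subspaces are tight, and $f$ has cost $O^*(e+\dim\ker f+\dim\coker f)$.
\item[4)] If $E$ is $J$-free and $\deg_{J^c}V\leq(r-\gamma)\dim V+O^*(e)$ for all $V\subseteq E'$, where $\gamma>0$, then $f$ has rank $O^*(e/\gamma)$. This applies with $\gamma=1$ when $E'$ is $J$-full.
\item[5)] If $E$ is $J$-full and $E'$ is $J$-free, then $f$ has negligible rank.
\end{itemize}
\end{lem}
\begin{IEEEproof}
1) The slacks in \eqref{super} for $J$ and for $J^c$ are nonnegative, and their sum is $\df V+\df V'-\df(V+V')-\df(V\cap V')$. Thus $\df(V+V')\leq\df V+\df V'+O^*(e)$, where the last term depends only on $E$. For tight $V,V'$ both slacks are negligible, which gives the second assertion.

2) For $V/V'$, subtract $\deg V'=r\dim V'+O^*(e)$ from the defining inequalities. For $E^2$, use \eqref{gr}.

3) By \eqref{map}, $\df(V\cap\ker f)+\df f(V)\leq\df V+\ell(f)$. So $f(V)$ is tight when $V$ is, and $\ker f$ is tight. The preimage of a tight $V'$ is the kernel of $E\to E'/V'$. The sum over $j$ in the cost equals $2\deg\ker f+2\ell(f)+\deg E'-\deg E$, which has the stated order.

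4) Let $\rho$ be the rank. Applying \eqref{map} to $J^c$ gives $r\dim E\leq r\dim\ker f+(r-\gamma)\rho+O^*(e)$.

5) By \eqref{map}, $\deg_JE\leq\deg_J\ker f+O^*(e)$. Now \eqref{full}, with $W=E$ and $V=\ker f$, gives $\deg E\leq r\dim E-\rho+O^*(e)$.
\end{IEEEproof}

Let $B_1,\ldots,B_s$ be disjoint nonempty sets of users. A \emph{grid} on these sets is a space
$$G=\bigoplus_{\chi\in B_1\times\cdots\times B_s}G_\chi,$$
with all $G_\chi$ of the same dimension $\mu\geq1$. User $k\in B_i$ has the subspace $G_k=\bigoplus_{\chi_i=k}G_\chi$, and all other users have the zero subspace. A subspace is \emph{graded} if it is the sum of its intersections with the $G_\chi$.

\begin{lem}\label{lem-graded}
Every subspace $V$ of a grid is within distance $2(s\dim V-\deg V)$ of a graded subspace, provided that the field contains a root of unity $\zeta\neq1$.
\end{lem}
\begin{IEEEproof}
Put $\delta=s\dim V-\deg V$. Consider the finite group of maps $g$ from $B_1\cup\cdots\cup B_s$ to the powers of $\zeta$, acting on $G_\chi$ by the scalar $\prod_ig(\chi_i)$. These characters are distinct, so the invariant subspaces are exactly the graded ones.

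An element supported on $B_i$ preserves $\bigoplus_{k\in B_i}(V\cap G_k)$. The codimensions in $V$ of these $s$ subspaces sum to $\delta$. By the triangle inequality, $\dist(V,gV)\leq2\delta$ for every $g$.

The function $h(W)=\E_g[2\dim(W\cap gV)-\dim W]$ is supermodular and invariant. Its maximizers are therefore closed under sums, and the largest maximizer $W$ is invariant. Hence $\dim V-\dist(W,V)=h(W)\geq h(V)\geq\dim V-2\delta$.
\end{IEEEproof}

The next lemma is the source of the lower bound. Its conclusion does not depend on the number $m$ of copies.

\begin{lem}\label{lem-cancel}
Let $G$ be a grid on $B_1,\ldots,B_s$, and let $\Lambda=\prod_i|B_i|$. If $\Delta(E^m,G)\leq\delta\dim G$ for some $m\geq1$ and $\delta>0$, then
$$\dim E\geq\big(1-O(s\sqrt\delta)\big)\Lambda.$$
\end{lem}
\begin{IEEEproof}
We may assume that $\delta\leq1/16$. After replacing both sides by multiples, we may also assume that $m$ is even and as large as we wish. Put $v=\dim E$ and $\sigma=\delta\dim G=\delta\mu\Lambda$, so that $|mv-\mu\Lambda|\leq\sigma$.

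Extend the scalars to $\mathbb K=\overline\F(x_{pq}:p,q\in[m])$, where the $x_{pq}$ are independent indeterminates. This changes no costs. The vectors $u_p=(x_{p1},\ldots,x_{pm})$ form a basis of $\mathbb K^m$. For $I\subseteq[m]$, take the subspace
$$\operatorname{span}\{u_p:p\in I\}\otimes E\subseteq\mathbb K^m\otimes E=E^m.$$
It has dimension $|I|v$ and degree $|I|\deg E$. Carry it to a subspace $V_I\subseteq G$ along a chain defined over $\F$ of cost at most $\sigma$, taking an image or a preimage at each step.

Each step preserves inclusions. A step of cost $c$ changes dimensions by at most $c$, lowers degrees by at most $c$, and raises the dimension of the intersection of two subspaces by at most $c$. Since $m\deg E\geq s\dim G-\sigma$, we obtain
$$\dim V_I=|I|v+O(\sigma),\qquad s\dim V_I-\deg V_I=O(s\sigma),$$
and $\dim(V_I\cap V_{I'})\leq\sigma$ whenever $I\cap I'=\emptyset$.

Let $W_I$ be the largest graded subspace maximizing $2\dim(W\cap V_I)-\dim W$. It exists by supermodularity, and $\dist(W_I,V_I)=O(s\sigma)$ by Lemma \ref{lem-graded}. For $I\subseteq I'$, we have
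$$\dim(W_I\cap V_I)+\dim(W_{I'}\cap V_{I'})\leq\dim(W_I\cap W_{I'}\cap V_I)+\dim((W_I+W_{I'})\cap V_{I'}).$$
Thus $W_I+W_{I'}$ is a maximizer for $I'$, and so $W_I\subseteq W_{I'}$.

Every permutation $\pi$ of the vectors $u_p$ is induced by an automorphism of $\mathbb K$ fixing $\overline\F$. This automorphism acts semilinearly on $G$, preserves each $G_\chi$, and sends $V_I$ to $V_{\pi I}$. It therefore sends $W_I$ to $W_{\pi I}$. Hence $\dim(W_I\cap G_\chi)$ depends only on $\chi$ and $i=|I|$. Denote it by $w_\chi(i)$.

Call $\chi$ \emph{stationary at $i$} if $w_\chi(i)=w_\chi(i+1)$. In that case $W_I\cap G_\chi=W_{I\cup\{p\}}\cap G_\chi$ for all $i$-sets $I$ and all $p$. Exchanging elements one at a time shows that $W_I\cap G_\chi$ is the same subspace for all $i$-sets $I$. For $i\leq m/2$, choose disjoint $i$-sets $I,I'$. Every stationary $\chi$ then contributes exactly $\mu$ to
$$\dim(W_I\cap W_{I'})+\dim\big(G/(W_I+W_{I'})\big)\leq(m-2i)v+O(s\sigma).$$

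Let $h=\lceil m\sqrt\delta\rceil$. For $m/2-h\leq i<m/2$, it follows that only $O(s\sqrt\delta)\Lambda$ indices are stationary. For every other index, $w_\chi$ increases by at least one. Summing over these $h$ values of $i$ gives
$$h\Lambda\big(1-O(s\sqrt\delta)\big)\leq\sum_\chi\big[w_\chi(m/2)-w_\chi(m/2-h)\big]\leq hv+O(s\sigma).$$
The right side is $hv(1+O(s\sqrt\delta))$, which proves the lemma.
\end{IEEEproof}

\section{Subpacketization of Linear Coded Caching}

In this section, we fix $1\leq n\leq t$ and a linear scheme satisfying \eqref{hyp}, with $\eps\leq(\eta/2t)^{Cn}$ and $C$ sufficiently large. We first collect the messages for all demands into one configuration. A \emph{$k$-line} is a set of $N$ demand vectors that agree outside coordinate $k$. Put
$$\Omega=KN^KF,\qquad e_0=\eps^{1/8}\Omega,\qquad e_1=\eps^{1/16}\Omega.$$

\textbf{Construction 1}: The scheme determines the following objects.
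\begin{itemize}
\item[(i)] (Messages) By \eqref{model}, choose linear maps $\lambda_{k,\bd}:W_{d_k}\to X_\bd$ with $\lambda_{k,\bd}(w)-w\in Z_k$. Let $\bY=\bigoplus_\bd X_\bd$ be the external direct sum. Give user $k$ the subspace $\bQ_k=\bigoplus_\bd\lambda_{k,\bd}(W_{d_k})$.
\item[(ii)] (Libraries) Let $\bL_k$ be the direct sum of one copy of $L$ for each $k$-line. In each copy, give user $k$ the whole space and give user $j\neq k$ the subspace $Z_j$. Put $\bL_J=\bigoplus_{k\in J}\bL_k$.
\item[(iii)] (Maps) Let $\varphi_k:\bY\to\bL_k$ include each $X_\bd$ in the copy of $L$ belonging to the $k$-line through $\bd$. Put $\varphi_J=(\varphi_k)_{k\in J}:\bY\to\bL_J$.
\end{itemize}

As a vector space, $\bL_J=\bigoplus_\bd\bigoplus_{k\in J}W_{d_k}$. So the maps $\lambda_{k,\bd}$ combine into a map $\lambda_J:\bL_J\to\bY$. We call a map \emph{split} if, like $\lambda_J$, it respects the decompositions indexed by $\bd$. The operation $\gr$ on $\bY$ also refers to this decomposition.

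On a $k$-line, the demands $d_j$ with $j\neq k$ are constant, and $\lambda_{j,\bd}$ takes values in $Z_j+W_{d_j}$. Therefore $\ell(\varphi_J)\leq|J|\Omega/N\leq\eps\Omega$. For the same reason,
\begin{equation}\label{range}
\operatorname{im}(\varphi_J\lambda_J-\mathrm{id})\subseteq\bigoplus_{k\in J}\ \bigoplus_{k\text{-lines}}\Big(\sum_{j\in J}Z_j+\sum_{j\in J\setminus\{k\}}W_{d_j}\Big).
\end{equation}
The right side has dimension at most $r(|J|/K)^2\Omega$. Taking $J=\{k\}$ and summing over $k$ gives
\begin{equation}\label{own}
\deg\bY\geq(1-r\eps)\Omega,\qquad\sum_k\dim(\bQ_k\cap\ker\varphi_k)\leq r\eps\Omega.
\end{equation}
The rate constraint gives $\dim\bY\leq(1+\eps)\Omega/r$.

For $U\subseteq L$, write $\bU$ for the sum of its copies in $\bL_J$. If $U$ maximizes $\deg_IU-s\dim U$ in the configuration $(L;Z_1,\ldots,Z_K)$, then
\begin{equation}\label{max}
\deg_IV\leq(s+1)\dim V\quad\text{for all }V\subseteq\bL_J/\bU.
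\end{equation}
Indeed, \eqref{gr} reduces this to a single copy of $L/U$ on a $k$-line. There, user $k$ contributes at most $\dim V$, and the other users of $I$ contribute at most $s\dim V$ by maximality.

\begin{lem}\label{lem-scheme}
At error level $e_0$, the configuration $\bY$ is balanced, and each $\bL_J$ is balanced and $J$-full. Moreover, $\deg U\leq t\dim U+O^*(\eps^{1/4})D$ for all $U\subseteq L$.
\end{lem}
\begin{IEEEproof}
The \emph{slopes} of a configuration are the slopes, on unit intervals, of the upper concave envelope of the points $(\dim V,\deg V)$. They are nonnegative. If $s$ is not a slope, a maximizer of $\deg V-s\dim V$ has dimension equal to the number of slopes above $s$, and degree equal to their sum.

Let $\alpha$ be a uniformly random slope of $L$, so that $\E\alpha\leq t$. Let $U_s\subseteq L$ and $V_s\subseteq\bY$ be maximizers at the threshold $s$. Put $\gamma=\sqrt\eps$, and let $\rho_k$ be the rank of the map $V_{s+1+\gamma}\to\bL_k/\bU_s$ induced by $\varphi_k$. Maximality, \eqref{map} and \eqref{max} give
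$$(s+1+\gamma)\rho_k\leq(s+1)\rho_k+\Omega/N.$$
Thus $\sum_k\rho_k\leq\sqrt\eps\,\Omega$. Also, $\dim(V_{s+1+\gamma}\cap\bQ_k)\leq\dim(\bQ_k\cap\ker\varphi_k)+N^{K-1}\dim U_s+\rho_k$. Summing over $k$, for all but finitely many $s\geq0$ we get
\begin{equation}\label{tail}
\deg V_{s+1+\gamma}\leq\big(\Pr[\alpha>s]+O^*(\sqrt\eps)\big)\Omega.
\end{equation}

The integral $\int_0^\infty(\deg\bY-\deg V_u)u^{-2}\,du$ counts the positive slopes of $\bY$, so it is at most $\dim\bY$. Restricting it to $u\geq1+\gamma$ and using \eqref{own} and \eqref{tail}, we obtain
$$\E\frac1{\alpha+1}\leq\frac1r+O^*(\sqrt\eps).$$
Now use the identity
$$\frac1{\alpha+1}=\frac1r-\frac{\alpha-t}{r^2}+\frac{(\alpha-t)^2}{r^2(\alpha+1)}.$$
Since $\E\alpha\leq t$, it gives $\E[(\alpha-t)^2/(\alpha+1)]=O^*(\sqrt\eps)$. By the Cauchy--Schwarz inequality, $\E|\alpha-t|=O^*(\eps^{1/4})$. This proves the last assertion and shows that $\deg L=tD+O^*(\eps^{1/4})D$. In particular, $\bL_J$ is tight.

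In a copy of $L$ on a $k$-line with $k\in J$, the left side of \eqref{full} is at most $\dim V+\sum_j\dim(W\cap Z_j)$. Summing over copies and using \eqref{gr} shows that $\bL_J$ is $J$-full. The case $V=W$ then shows that it is balanced.

Finally, apply \eqref{tail} with $t+\eps^{1/8}<s<t+2\eps^{1/8}$. Markov's inequality gives $\deg V_{s+1+\gamma}=O^*(e_0)$. Every $V\subseteq\bY$ therefore satisfies
$$\deg V\leq(s+1+\gamma)\dim V+O^*(e_0)\leq r\dim V+O^*(e_0).$$
Together with \eqref{own} and the bound on $\dim\bY$, this shows that $\bY$ is balanced.
\end{IEEEproof}

\begin{lem}\label{lem-kernel}
Let $J\subseteq[K]$ and $P(J)=\gr\ker\varphi_J$.
\begin{itemize}
\item[1)] At error level $e_0$, the subspace $P(J)$ is tight and $J$-free, $P(J)\approx\ker\varphi_J$, and $\bY/P(J)$ is $J$-full.
\item[2)] There is a split map $\varphi^\circ_J:\bY\to\bL_J$ such that $\varphi_J-\varphi^\circ_J$ has rank $O^*(e_1)$.
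\end{itemize}
\end{lem}
\begin{IEEEproof}
1) The kernel is tight by Lemma \ref{lem-bal}, and $J$-free by \eqref{own}. Applying $\gr$ lowers the degree of no user. Since $\bY$ is balanced, it raises the total degree only negligibly. Hence $P(J)$ is tight and $J$-free. By 4) of Lemma \ref{lem-bal}, $\varphi_J$ has negligible rank on $P(J)$. As $P(J)$ and the kernel have equal dimension, $P(J)\approx\ker\varphi_J$.

By \eqref{map} and the fullness of $\bL_J$, inequality \eqref{full} holds in $\bY$ whenever $V$ contains the kernel. If $V$ contains $P(J)$ instead, add the kernel to both $V$ and $W$. This changes their dimensions negligibly and does not lower their degrees. Subtracting the degree of the tight subspace $P(J)$ proves that the quotient is $J$-full.

2) Partition $J$ into $O(\eps^{-1/16})$ sets $A$ of size at most $\eps^{1/16}K$. By \eqref{range}, $\varphi_A\lambda_A$ is the identity on a subspace of codimension at most $\rho_A=r(|A|/K)^2\Omega$. By 1), the split map $\bL_A\to\bY/P(A)$ induced by $\lambda_A$ thus has a kernel of dimension $O^*(e_0+\rho_A)$. Choose a split map in the opposite direction that inverts it on a split complement of this kernel. Composing with $\bY\to\bY/P(A)$ defines $\varphi^\circ_A$.

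Both $\varphi_A$ and $\varphi^\circ_A$ vanish on $P(A)\cap\ker\varphi_A$. Both invert $\lambda_A$ on a common subspace $V\subseteq\bL_A$ of codimension $O^*(e_0+\rho_A)$. They therefore agree on $(P(A)\cap\ker\varphi_A)\oplus\lambda_A(V)$, which has codimension $O^*(e_0+\rho_A)$ in $\bY$. These bounds sum to $O^*(e_1)$, so we can take $\varphi^\circ_J=(\varphi^\circ_A)_A$.
\end{IEEEproof}

From now on, the error level is $e_1$. Let $b=\lceil(2t/\eta)^{C_1}\rceil$, where $C_1$ is a sufficiently large absolute constant. Choose disjoint sets of users $B_1,\ldots,B_b$ of size $\kappa=\lfloor K/b\rfloor$, and put $\omega=\dim\bL_{B_i}=\kappa N^KF$. We take $C$ large enough in terms of $C_1$ that
\begin{equation}\label{small}
e_1\leq\omega/b^{n+2}.
\end{equation}

Let $P_i=P(B_i)$, and let $U_i\subseteq L$ maximize $\deg_{B_i^c}U-(t-\eps^{1/16})\dim U$. The maximum is nonnegative. By Lemma \ref{lem-scheme}, both $t\dim U_i-\deg U_i$ and $\deg_{B_i}U_i$ are therefore $O^*(\eps^{1/16})D$. In particular, $\bU_i$ is tight and $B_i$-free in $\bL_{B_j}$ for every $j\neq i$. For $S\subseteq[b]$ with $|S|\leq n+1$, put
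$$P_S=\sum_{i\in S}P_i,\qquad U_S=\sum_{i\in S}U_i,\qquad\bY_S=\bY/P_S.$$
By Lemma \ref{lem-bal}, $\bY_S$ is balanced, and it is $B_i$-full for each $i\in S$. Since $P_S$ is split, $\bY_S$ is a direct sum of configurations $Y_S(\bd)$, one for each demand. In the Maddah-Ali--Niesen scheme, $Y_S(\bd)$ corresponds to the transmissions that serve a user in every $B_i$ with $i\in S$.

For the next lemma, fix $i\in S$ and a vector $\bc\in\mathbb Z_N^K$ that vanishes on $B_i$. Write $T=S\setminus\{i\}$ and $\varphi=\varphi_{B_i}$. Translating lines by $\bc$ defines an automorphism $\tau$ of $\bL_{B_i}$. It preserves $\bU_T$ and sends the summand indexed by $\bd$ to the one indexed by $\bd+\bc$. Let
$$H=\bL_{B_i}/(\bU_T+\varphi P_S+\tau\varphi P_S).$$
This configuration is balanced. Let $\theta,\theta':\bY_S\to H$ be the morphisms induced by $\varphi$ and $\tau\varphi$.

\begin{lem}\label{lem-embed}
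With this notation, the following hold.
\begin{itemize}
\item[1)] The projection $\bL_{B_i}/\bU_T\to H$ and the maps $\theta,\theta'$ have kernels of negligible dimension.
\item[2)] The subspace $\Gamma=\{(v,v'):\theta'v=\theta v'\}$ is within negligible distance of a split subspace of $\bY_S^2=\bigoplus_\bd\big(Y_S(\bd)\oplus Y_S(\bd+\bc)\big)$.
\end{itemize}
\end{lem}
\begin{IEEEproof}
Let $p\in\{1,2\}$, and let $\psi:\bY^p\to\bL_{B_i}$ have leak $O^*(e_0)$. We claim that
\begin{equation}\label{preimage}
\psi(P_T^p)+\bU_T\approx\bU_T,\qquad\psi^{-1}(\bU_T)\approx\ker\psi+P_T^p.
\end{equation}
For $j\in T$, apply 4) of Lemma \ref{lem-bal} at level $e_0$ to the map $P_j^p\to\bL_{B_i}/\bU_j$. By \eqref{max}, we can take $\gamma=\eps^{1/16}$, so its rank is $O^*(e_1)$. This proves the first relation.

For the second, list $T$ as $j_1,j_2,\ldots$, and put
$$A_q=\psi(P_T^p)+\bU_{j_1}+\cdots+\bU_{j_q},\qquad A'_q=\psi^{-1}(A_q).$$
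All these subspaces are tight, and $A'_0=\ker\psi+P_T^p$. The map $A'_q/A'_{q-1}\to A_q/A_{q-1}$ is an injective morphism. Its source is a subquotient of $(\bY/P_{j_q})^p$ by tight subspaces, so it is $B_{j_q}$-full. Its target is $B_{j_q}$-free by 1) of Lemma \ref{lem-bal}. By 5) of that lemma, the source has negligible dimension. Hence $A'_0\approx A'_{|T|}\approx\psi^{-1}(\bU_T)$, proving \eqref{preimage}.

1) Apply \eqref{preimage} to $\varphi$ and to $\tau\varphi$, and use $P_i\approx\ker\varphi$.

2) Apply \eqref{preimage} to $\psi(v,v')=\tau\varphi v-\varphi v'$. It shows that $\Gamma$ is within negligible distance of the image of $\ker\psi$ in $\bY_S^2$. Replacing $\varphi$ by the split map of Lemma \ref{lem-kernel} moves $\ker\psi$ by a negligible distance and makes it split in the stated decomposition.
\end{IEEEproof}

For a set $B$ of users and a configuration $E$, define $\Pi_BE=E\otimes\F^B$. In it, user $k\in B$ has the $k$th copy of $E$, and user $j\notin B$ has $E_j\otimes\F^B$. We next find a quotient $\bY_S$ that is close to this form for $n+1$ different sets $B$.

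\begin{lem}\label{lem-choice}
There is a set $S\subseteq[b]$ of size $n+1$ with the following properties, where $y=\dim\bY_S$.
\begin{itemize}
\item[1)] $y=(1+O^*(1/b))\,\omega(t)_n/b^n$.
\item[2)] For each $i\in S$, there is a configuration $E^{(i)}$ with $\Delta(\bY_S,\Pi_{B_i}E^{(i)})=O^*(y/b)$.
\item[3)] There is a demand $\bd_0$ with $\Delta\big(\bY_S,Y_S(\bd_0)^{N^K}\big)=O^*(y/b)$.
\end{itemize}
\end{lem}
\begin{IEEEproof}
1) For $|T|\leq n$ and $i\notin T$, write $S=T\cup\{i\}$ and
$$y_S=\dim\bY_S,\qquad x_T=\frac\omega D\dim(L/U_T),\qquad z_{T,i}=\frac\omega D\deg_{B_i}(L/U_T).$$
By \eqref{super} and Lemma \ref{lem-scheme}, $\deg U_T\geq t\dim U_T-O^*(\eps^{1/16})D$. Hence
\begin{equation}\label{zsum}
\sum_{i\notin T}z_{T,i}\leq tx_T+O^*(e_1).
\end{equation}
Lemma \ref{lem-embed} gives $y_S\leq x_T+O^*(e_1)$. By \eqref{range}, the cokernel of $\theta$ has dimension at most $z_{T,i}+O^*(e_1)$. Thus
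\begin{equation}\label{yx}
|y_S-x_T|\leq z_{T,i}+O^*(e_1).
\end{equation}
We also have
\begin{equation}\label{degy}
y_S-O^*(e_1)\leq\deg_{B_i}\bY_S\leq x_T+z_{T,i}+O^*(e_1).
\end{equation}
The lower bound holds because $\bY_S$ is balanced and $B_i$-full. The upper bound is \eqref{map} applied to $\theta$. Finally, $P_S/P_T$ is $B_i$-free, so $\deg_{B_i}\bY_T=\deg_{B_i}\bY_S+O^*(e_1)$.

Let $\bar y_q$ be the average of $y_S$ over all $q$-sets. Choose a uniformly random $q$-set $T$, with $q\leq n$, and a uniformly random $i\notin T$. By \eqref{zsum} and \eqref{yx},
\begin{equation}\label{zmean}
\E z_{T,i}=O^*(\bar y_{q+1}/b+e_1).
\end{equation}
Since $x_\emptyset=\omega$, this gives $\bar y_1=(1+O^*(1/b))\omega+O^*(e_1)$.

For $1\leq q\leq n$, average the relation $\deg\bY_T=ry_T+O^*(e_1)$. Use \eqref{yx}, \eqref{degy} and \eqref{zmean} to evaluate the contribution of each $B_i$, whether or not $i\in T$. The fewer than $b$ remaining users contribute at most $b\Omega/K\leq be_1$. We obtain
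$$r\bar y_q=(1+O^*(1/b))\big(q\bar y_q+(b-q)\bar y_{q+1}\big)+O^*(be_1).$$
As $r-q\geq1$, this says that $\bar y_{q+1}=(1+O^*(1/b))(r-q)\bar y_q/b+O^*(e_1)$. By \eqref{small},
$$\bar y:=\bar y_{n+1}=(1+O^*(1/b))\,\omega(t)_n/b^n,\qquad e_1=O(\bar y/b).$$

By \eqref{yx}, exchanging $i$ for $i'$ in $S=T\cup\{i\}$ changes $y_S$ by at most $z_{T,i}+z_{T,i'}+O^*(e_1)$. Join two independent uniform $(n+1)$-sets by a uniformly random shortest sequence of exchanges. Given its length, each exchange is uniformly distributed, by symmetry. So \eqref{zmean} gives $\E|y_S-\bar y|=O^*(\bar y/b)$. Consequently, some $S$ satisfies
\begin{equation}\label{good}
|y_S-\bar y|+\sum_{i\in S}z_{S\setminus\{i\},i}=O^*(\bar y/b).
\end{equation}
Fix this $S$. It satisfies 1).

2) Let $i\in S$ and $T=S\setminus\{i\}$. By Lemma \ref{lem-embed}, \eqref{good} and 3) of Lemma \ref{lem-bal}, both maps in
$$\bY_S\longrightarrow H\longleftarrow\bL_{B_i}/\bU_T$$
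have cost $O^*(y/b)$. In the last configuration, delete the subspace of each user $k\in B_i$ from all copies of $L/U_T$ that do not belong to $k$-lines. This costs at most $z_{T,i}$ and leaves $\Pi_{B_i}\big((L/U_T)^{N^{K-1}}\big)$.

3) Let $\bc$ vanish on $B_i$ for some $i\in S$, and take $\Gamma$ from Lemma \ref{lem-embed}. It is the kernel of a morphism, so it is tight. Its dimension is at least $2y-\dim H=y-O^*(y/b)$, and its two projections to $\bY_S$ have negligible kernels.

By 2) of Lemma \ref{lem-embed} and \eqref{gr}, the split subspace $\gr\Gamma$ is tight and satisfies $\gr\Gamma\approx\Gamma$. Its two projections therefore have cost $O^*(y/b)$, by 3) of Lemma \ref{lem-bal}. Each projection is a direct sum of maps indexed by $\bd$, and costs add over these summands. Hence
\begin{equation}\label{shift}
\sum_\bd\Delta\big(Y_S(\bd),Y_S(\bd+\bc)\big)=O^*(y/b).
\end{equation}
Since $|S|\geq2$, every $\bc\in\mathbb Z_N^K$ is the sum of two vectors, each vanishing on some $B_i$ with $i\in S$. Thus \eqref{shift} holds for all $\bc$. Averaging over $\bc$ gives a demand $\bd_0$ with $\sum_\bd\Delta(Y_S(\bd_0),Y_S(\bd))=O^*(y/b)$, which proves 3).
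\end{IEEEproof}

\begin{thm}\label{thm-main}
There is an absolute constant $C$ with the following property. Let $1\leq n\leq t$ be integers, $0<\eta\leq\frac12$ and $0<\eps\leq(\eta/2t)^{Cn}$. If $K\geq1/\eps$ and $N\geq K/\eps$, then every linear scheme with $M/N=t/K$ and $R\leq(1+\eps)R^*$, over any field, has
$$F\geq(1-\eta)\frac{K^n}{(t)_n}.$$
\end{thm}
\begin{IEEEproof}
Take $S$, $y$ and $\bd_0$ from Lemma \ref{lem-choice}, and put $\Lambda=\kappa^{n+1}$. Applying $q$ distinct operations $\Pi_{B_i}$ to a linear map multiplies its cost by at most $(q+1)\kappa^q$. Also, $\Pi_{B_i}\Pi_{B_i}E\cong(\Pi_{B_i}E)^\kappa$ for every $E$. By 2) of Lemma \ref{lem-choice}, it follows that
$$\Delta(\Pi_{B_i}\bY_S,\bY_S^\kappa)=O^*(\kappa y/b)\qquad(i\in S).$$
Using this estimate once for each $i\in S$, with the triangle inequality, gives
$$\Delta\Big(\Big(\prod_{i\in S}\Pi_{B_i}\Big)\bY_S,\ \bY_S^\Lambda\Big)=O^*(\Lambda y/b).$$

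Now replace the subspaces of all users outside $\bigcup_{i\in S}B_i$ by zero, which increases no cost. The first configuration becomes a grid $G$ of dimension $\Lambda y$. Let $E$ be the configuration obtained from $Y_S(\bd_0)$ in the same way. By 3) of Lemma \ref{lem-choice},
$$\Delta(E^{\Lambda N^K},G)=O^*(1/b)\dim G.$$
Lemma \ref{lem-cancel} gives $\dim E\geq(1-O^*(b^{-1/2}))\kappa^{n+1}$. On the other hand, 1) and 3) of Lemma \ref{lem-choice} give
$$\dim E=(1+O^*(1/b))\frac{y}{N^K}=(1+O^*(1/b))\frac{\kappa F(t)_n}{b^n}.$$
Thus $F\geq(1-O^*(b^{-1/2}))(\kappa b)^n/(t)_n$. Finally, $(\kappa b)^n\geq(1-nb\eps)K^n$. Choosing first $C_1$ and then $C$ sufficiently large makes the total relative error at most $\eta$.
\end{IEEEproof}

The consequences for polynomial subpacketization are collected in the following theorem.

\begin{thm}\label{thm-poly}
Consider linear schemes with $M/N=t/K$, where $t$ is a positive integer.
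\begin{itemize}
\item[1)] If $t$ is fixed, $K,N/K\to\infty$ and $R\leq(1+o(1))R^*$, then $F\geq(1-o(1))\binom Kt$.
\item[2)] Let $0\leq n<t$ be an integer and $\eps=(4t)^{-C(n+1)}$. If $K\geq1/\eps$, $N\geq K/\eps$ and $F\leq K^n$, then $R>(1+\eps)R^*$.
\item[3)] Fix $0<\delta\leq1$. If $t\to\infty$, $t=K^{o(1)}$, $N\geq K^{1+\delta}$ and $R\leq(1+K^{-\delta})R^*$, then $F$ grows faster than every polynomial in $K$.
\end{itemize}
\end{thm}
\begin{IEEEproof}
For 1), apply Theorem \ref{thm-main} with $n=t$ and arbitrarily small $\eta$. For 2), apply it with $n+1$ in place of $n$ and $\eta=\frac12$, noting that $K>2t^{n+1}$. For 3), apply it with $\eps=K^{-\delta}$, $\eta=\frac12$ and any fixed $n$ to obtain $F\geq K^{n-o(1)}$.
\end{IEEEproof}

These bounds compare with known constructions as follows.
\begin{itemize}
\item[1)] The scheme of \cite{MN} has $R=R^*$ and $F=\binom Kt$. So the bound in 1) of Theorem \ref{thm-poly} is attained.
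\item[2)] When $t\geq2$ divides $K$, the scheme of \cite{Yan} has $R=(1+1/t)R^*$ and $F=(K/t)^{t-1}$. So for $n=t$, the tolerance on the rate in Theorem \ref{thm-main} cannot be raised to $1/t$.
\item[3)] For fixed $t$ and $n\leq t-2$, the schemes of \cite{SCS} have $F=O(K^{t-1})$. When $K$ and $N/K$ are large, every linear scheme of this size loses a constant factor in rate, whatever its placement and delivery.
\end{itemize}

\section{Conclusions}

For fixed $t=KM/N$ and $K,N/K\to\infty$, the least subpacketization with which a linear scheme can approach the Maddah-Ali--Niesen rate is $(1+o(1))\binom Kt$. In this regime, neither coded placement nor joint decoding of transmissions reduces it. This answers only part of the question in \cite{SCS}. The loss in rate that we prove is a small constant, and the exact best rate for each polynomial degree is not determined. Our argument also does not extend to a constant memory ratio, to libraries with $N$ close to $K$, or to nonlinear schemes.

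\end{document}
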